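# Convex Matrix Decomposition in High Dimensions: Exact Thresholds for Matrix Completion and Sparse Plus Low Rank Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when nuclear norm and $\ell_1$ minimization exactly recovers a random low rank matrix from missing and corrupted entries. Let a $p\times p$ matrix have rank $\rho p$ and uniformly random singular vectors. Each entry is observed with probability $q$. Each observed entry is corrupted with probability $\varepsilon$, with a random sign and an arbitrary magnitude. As $p\to\infty$, recovery succeeds for an explicit regularization parameter if
$$q\,(1-\psi_S(\varepsilon))>\psi_L(\rho),$$
and fails for all parameters if the inequality is reversed. Here $\psi_S$ and $\psi_L$ are the classical thresholds for sparse and low rank recovery from Gaussian measurements. The case $\varepsilon=0$ gives the phase transition of nuclear norm matrix completion, and the case $q=1$ gives that of principal component pursuit. We also find the threshold for every fixed regularization parameter. The proof splits candidate dual certificates into two orthogonal parts, one with Gaussian spectral behavior and one with Gaussian entrywise behavior.

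## 1 Introduction

Splitting a matrix into a low rank part and a sparse part is a basic task in high-dimensional statistics. The standard estimator minimizes a weighted sum of the nuclear norm and the $\ell_1$ norm, and much work has gone into solving this program at scale. Sedghi, Anandkumar and Jonckheere (2014), for example, give an online multi-block ADMM for it. Their error bound, like the batch bound of Agarwal et al. (2012), contains an approximation term that remains when the noise is removed. A solver can eliminate such a term only if the convex program has the right minimizer. For which ranks and corruption levels does it?

Experiments show a sharp boundary between success and failure (Chandrasekaran et al., 2011; Candès et al., 2011). On this boundary, the rank is a constant fraction of $p$ and the errors occupy a constant fraction of the entries. The standard exact recovery theorems lose logarithmic factors and do not reach this regime.

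Conic integral geometry does give exact boundaries, but for a modified problem in which the whole space $\mathbb R^{p\times p}$ is rotated at random. That rotation has order $p^4$ degrees of freedom, whereas the original problem has only order $p^2$. In this paper we prove that the boundary of the rotated problem is also the boundary of the original one. We first treat a single regularizer, which is matrix completion, and then two regularizers.

**Theoretical implications:** We obtain matching conditions for exact recovery and for failure, including the constants. The singular values and the sizes of the errors are unrestricted. To our knowledge, these are the first exact thresholds for either program with randomly located missing or corrupted entries and rank proportional to $p$. Table 1 gives a comparison.

**Practical implications:** The thresholds and a best regularization parameter come from two scalar minimizations. At rank $p/5$, for instance, completion needs about $57.2\%$ of the entries, and a fully observed matrix tolerates errors in about $15\%$ of them. These limits apply to every method that solves the convex program.

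**Related Work: Decomposition and Completion:** Chandrasekaran et al. (2011) and Hsu et al. (2011) give deterministic incoherence conditions for exact decomposition. Candès et al. (2011) allow a constant fraction of randomly located errors at rank $O(p/\log^2p)$, and Chen et al. (2013) combine errors with erasures. The completion bounds of Candès and Recht (2009) and Gross (2011) have been improved many times, recently to the optimal order under incoherence (Yan et al., 2026). That order includes a factor $\log p$, so it does not cover rank $\rho p$.

**Related Work: Phase Transitions:** Donoho et al. (2013) identified $\psi_L$ empirically as the transition for Gaussian measurements. McCoy and Tropp (2014) and Amelunxen et al. (2014) developed the exact theory for Gaussian measurements and randomly rotated demixing. Universality is known for measurement matrices with independent entries (Oymak and Tropp, 2018), and for nearly deterministic designs with separable regularizers (Dudeja et al., 2024). Neither setting includes entry sampling with a nuclear norm.

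**Related Work: Techniques:** We use graph matrices (Ahn et al., 2016). Our rules for multiplying them are a matrix analogue of the calculus of Jones and Pesenti (2025). They are related to traffic probability (Male, 2020) and to Gaussian equivalence for entrywise functions (Speicher and Wendel, 2024). Potechin and Xu (2026) treat a related sharp-constant question for the Lovász theta function.

Our splitting is suggested by the two messages of orthogonal AMP (Ma and Ping, 2017). The correction step uses fresh randomness, as in the golfing scheme of Gross (2011), and the light and heavy decomposition of Friedman et al. (1989). Lemma 2 draws on the barrier method (Batson et al., 2012) and on random characteristics (von Soosten and Warzel, 2019).

**Overview of Proof Techniques:** The true matrix is a minimizer exactly when a spectral convex set meets an entrywise convex set. (1) We build a limiting Hilbert space in which the distance between these sets can be analyzed. (2) We decide whether this distance is zero by a separation argument. (3) When it is zero with room to spare, we turn a near intersection into an exact one.

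| Work | Model | Rank | Conclusion |
|---|---|---|---|
| Agarwal et al. (2012), Sedghi et al. (2014) | entries, non-spiky matrix | any | bound with an approximation term |
| Candès et al. (2011) | entries, incoherent matrix | $O(p/\log^2p)$ | sufficient condition |
| Amelunxen et al. (2014) | random rotation of $\mathbb R^{p\times p}$ | $\rho p$ | exact threshold |
| This paper | entries, random singular vectors | $\rho p$ | exact threshold |

*Table 1: Guarantees for convex sparse plus low rank decomposition.*

### 1.1 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ and the product $\odot$ are entrywise. Distances and projections use the Frobenius norm, and $P_\Gamma$ keeps the entries in the set $\Gamma$.

The variable $g$ is standard normal, and $\zeta$ has the quarter-circle density $\sqrt{4-t^2}/\pi$ on $[0,2]$. "With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$. Constants $c,C$ may depend on fixed parameters, but not on $p$.

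## 2 Problem Formulation

We observe $M=L^*+S^*$ on a set $\Omega$ of entries.

**Assumption A1 (Random singular vectors):** The matrix $L^*=U\Sigma V^\top$ has rank $r$, with $r/p\to\rho\in(0,1)$. Its sign matrix $E=UV^\top$ is uniformly distributed among partial isometries of rank $r$.

This holds for independent Haar frames $U,V$, and for a product of two independent Gaussian factors.

**Assumption A2 (Random errors and erasures):** Fix $q\in(0,1]$ and $\varepsilon\in[0,1)$. Independently of $E$ and of the other entries, each entry is

- *unobserved*, with probability $1-q$;
- *corrupted*, with probability $q\varepsilon$, in which case $S^*_{ij}\neq0$ has a uniformly random sign;
- *clean*, with probability $q(1-\varepsilon)$, in which case $S^*_{ij}=0$.

The nonzero singular values of $L^*$ and the magnitudes in $S^*$ may be chosen after all the randomness is revealed.

For $\varepsilon=0$, the completion program is
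$$\min_L\ \|L\|_*\quad\text{s.t.}\quad P_\Omega L=P_\Omega M. \tag{1}$$
The decomposition program, with parameter $\lambda>0$, is
$$\min_L\ \sqrt p\,\|L\|_*+\lambda\|P_\Omega(M-L)\|_1. \tag{2}$$
Principal component pursuit, as tuned by Candès et al. (2011), is the case $q=\lambda=1$.

Let $T$ be the tangent space at $L^*$, so that $P_{T^\perp}A=(I-EE^\top)A(I-E^\top E)$. Define
$$K_L=\{\sqrt p\,E+W:\ W\in T^\perp,\ \|W\|_2\le\sqrt p\}.$$
Let $K_S$ be the set of matrices that vanish on unobserved entries, equal $\lambda\operatorname{sign}S^*_{ij}$ on corrupted entries, and lie in $[-\lambda,\lambda]$ on clean entries. We use the usual optimality conditions.

**(O1)** $L^*$ minimizes (2) if and only if $K_L\cap K_S\ne\emptyset$. The same holds for (1), with $\mathbb R$ in place of $[-\lambda,\lambda]$.

**(O2)** Let $\Gamma$ be a set of clean entries such that $P_\Gamma$ is injective on $T$. Suppose $Y\in K_L\cap K_S$ satisfies $\|P_{T^\perp}Y\|_2<\sqrt p$ and $|Y_{ij}|<\lambda$ on $\Gamma$. Then $L^*$ is the unique minimizer of (2).

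Condition (O1) is subdifferential calculus. For (O2), moving from $L^*$ to $L^*+H$ increases the objective by at least
$$(\sqrt p-\|P_{T^\perp}Y\|_2)\|P_{T^\perp}H\|_*+\sum_{(i,j)\in\Gamma}(\lambda-|Y_{ij}|)|H_{ij}|,$$
which is positive unless $H=0$.

## 3 Nuclear Norm Regularized Completion

Define
$$\psi_L(\rho)=\min_{\tau\ge0}\Big\{\rho(2-\rho)+\rho\tau^2+(1-\rho)\,\mathbb E\big(\sqrt{1-\rho}\,\zeta-\tau\big)_+^2\Big\}.$$

**Theorem 1.** *Assume A1 and A2 with $\varepsilon=0$. If $q>\psi_L(\rho)$, then w.h.p. $L^*$ is the unique solution of (1). If $q<\psi_L(\rho)$, then w.h.p. $L^*$ is not a solution.*

For the proof, see Appendix C.

**Comparison with Gaussian measurements:** Nuclear norm minimization needs $(\psi_L(\rho)+o(1))p^2$ Gaussian measurements (Amelunxen et al., 2014). In this regime, one sampled entry is therefore worth exactly one Gaussian measurement.

## 4 Extension to Doubly Regularized Decomposition

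### 4.1 Guarantees with the Best Regularization

Define
$$\psi_S(\varepsilon)=\inf_{\tau\ge0}\big\{\varepsilon(1+\tau^2)+(1-\varepsilon)\,\mathbb E(|g|-\tau)_+^2\big\}.$$
For $0<\varepsilon<1$, let $\tau_L,\tau_S\in(0,\infty)$ be the minimizers in the definitions of $\psi_L,\psi_S$, and put
$$\lambda^*=\frac{\tau_S}{\tau_L}\sqrt{\frac{1-\psi_L(\rho)}{q(1-\psi_S(\varepsilon))}}.$$

**Theorem 2.** *Assume A1 and A2 with $\varepsilon>0$.*

1. *If $q(1-\psi_S(\varepsilon))>\psi_L(\rho)$, then w.h.p. $L^*$ is the unique solution of (2) with $\lambda=\lambda^*$.*
2. *If $q(1-\psi_S(\varepsilon))<\psi_L(\rho)$, then w.h.p. there is no $\lambda>0$ for which $L^*$ is a solution of (2).*

For the proof, see Appendix C. The second part also rules out data-dependent tuning.

### 4.2 Guarantees with Any Fixed Regularization

For $\tau>0$, let
$$\begin{aligned}
f_L(\tau)&=-\tfrac12\rho\tau+(1-\rho)\,\mathbb E\max_{|y|\le1}\big\{\sqrt{1-\rho}\,\zeta y-\tfrac12\tau y^2\big\},\\
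f_S(\tau)&=-\tfrac12q\varepsilon\lambda^2\tau+q(1-\varepsilon)\,\mathbb E\max_{|y|\le\lambda}\big\{gy-\tfrac12\tau y^2\big\}.
\end{aligned}$$
Put $R_0^2=\max\{\rho,\,q\varepsilon\lambda^2\}$. For $i\in\{L,S\}$ and $R>R_0$, define
$$w_i(R)=\inf_{\tau>0}\big\{f_i(\tau)+\tfrac12\tau R^2\big\},\qquad
\Delta=\sup_{R>R_0}\big\{w_L(R)^2+w_S(R)^2-R^2\big\}. \tag{3}$$
The number $w_i(R)\ge0$ is the normalized Gaussian width of the part of $K_i$ that lies in the ball of radius $Rp$.

**Theorem 3.** *Assume A1 and A2, and fix $\lambda>0$. If $\Delta>0$, then w.h.p. $L^*$ is the unique solution of (2). If $\Delta<0$, then w.h.p. $L^*$ is not a solution.*

For the proof, see Appendix B.

**Remark on sharpness:** Taking $y=\lambda\operatorname{sign}g$ shows that $\partial f_S/\partial\varepsilon\le-q\lambda\,\mathbb E|g|$. Hence $\Delta$ is strictly decreasing in $\varepsilon$, and Theorem 3 decides all but at most one corruption level.

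## 5 Proof Ideas and Discussion

### 5.1 Proof Ideas for the Location of the Threshold

1. Projection on $K_L$ is approximated by matrix products, and projection on $K_S$ by entrywise products. In a graph expansion, these operations join two-terminal networks in series and in parallel.
2. A network with no cut vertex behaves spectrally like a fresh Gaussian matrix. A network with a cut vertex has Gaussian entries that are independent of the local error. Every candidate certificate is thus an orthogonal sum $y=x+z$, where $x$ looks Gaussian to $K_L$ and $z$ looks Gaussian to $K_S$.
3. If $y$ has normalized norm $R$ and lies in both sets, then $|x|\le w_L(R)$ and $|z|\le w_S(R)$. This forces $\Delta\ge0$.
4. If the sets are separated, we split the separating direction in the same way. This forces $\Delta\le0$.

### 5.2 Proof Ideas for Exact Recovery

1. A residual of small Frobenius norm is not enough, since the constraints concern every entry and every singular value. We first write the residual as a matrix with small entries plus a matrix with small spectral norm.
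2. We do this for a slightly harder problem, with larger rank and fewer clean entries. The true problem arises by releasing randomly chosen directions and entries. These cancel the residual in expectation and leave small sub-Gaussian noise.
3. We show that such noise can be absorbed by the slack in the constraints, with no logarithmic loss.

## 6 Conclusion

We have found the exact recovery regions of the standard convex programs for matrix completion and sparse plus low rank decomposition, at rank proportional to the dimension. The results are asymptotic and concern square matrices with random error signs. The width of the transition window and the exact risk under dense noise are natural next questions.

## Appendix A: Guarantees for the Certificate Sets

### A.1 Standard Tools

Call a random matrix $A$ *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\langle A,H\rangle}\le e^{\kappa^2\|H\|_F^2}$ for all $H$. Below, $G$ and $\Xi=(\xi_{ij})$ are independent matrices with i.i.d. standard normal entries.

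**(T1)** Let $U,V$ be independent Haar matrices in $SO(p)$, independent of $\Xi$. Suppose $F$ is 1-Lipschitz for the metric $\sqrt p\|U-U'\|_F+\sqrt p\|V-V'\|_F+\|\Xi-\Xi'\|_F$. Then $F-\mathbb EF$ is $C$-sub-Gaussian (Meckes, 2019, Chapter 5, together with Gaussian concentration).

**(T2)** If $A$ is $\kappa$-sub-Gaussian, then $\mathbb EN(A)\le C\kappa\,\mathbb EN(G)$ for every seminorm $N$, with $C$ absolute. This is Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). A net argument also gives $\|A\|_2\le C\kappa\sqrt p$ w.h.p.

**(T3)** If $A$ has independent centered entries with fourth moments at most $m^4$, then $\mathbb E\|A\|_2\le Cm\sqrt p$ (Latała, 2005).

**(T4)** For polynomials of bounded degree in independent Gaussians, each fixed $L^k$ norm is at most a constant times the $L^2$ norm (hypercontractivity).

**(T5)** Let $K_1,K_2$ be closed convex sets in a Hilbert space, with projections $\Pi_1,\Pi_2$ and with $K_1$ bounded. If $Y^0\in K_1$ and $Y^{n+1}=\Pi_1\Pi_2Y^n$, then
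$$0\le\operatorname{dist}(Y^n,K_2)^2-\operatorname{dist}(K_1,K_2)^2\le\operatorname{diam}(K_1)^2/n.$$
This is the projected gradient bound for $\frac12\operatorname{dist}(\cdot,K_2)^2$ (Beck and Teboulle, 2009, Theorem 3.1).

### A.2 Proof Outline for Theorem 3

We need a slightly larger family of sets. Let $E$ be a uniform partial isometry of rank $r$, independent of $\Xi$, with $r/p\to\rho\in[0,1)$. An *admissible pair* has the form
$$K_L=\{\sqrt pE+W:W\in T^\perp,\ \|W\|_2\le b\sqrt p\},\qquad K_S=\{Y:Y_{ij}\in J(\xi_{ij})\ \text{for all }i,j\}.$$
Here $b>0$, and $J(t)$ is a nonempty closed interval with $J(-t)=-J(t)$. Its endpoints may be infinite and are continuous outside a finite set, and $\operatorname{dist}(0,J(t))$ is bounded.

For such a pair, define $f_L$ with the constraint $|y|\le b$, and set
$$f_S(\tau)=\mathbb E\max_{y\in J(\xi)}\{gy-\tfrac12\tau y^2\},\qquad R_0^2=\max\{\rho,\ \mathbb E\operatorname{dist}(0,J(\xi))^2\},$$
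where $g,\xi$ are independent standard normals. Define $w_i$ and $\Delta$ by (3). Write $\Pi_L,\Pi_S$ for the projections on the two sets.

**Proposition 1.** *For an admissible pair, $\operatorname{dist}(K_L,K_S)/p$ converges in probability to a constant $d$. If $\Delta>0$ then $d=0$, and if $\Delta<0$ then $d>0$.*

**Proposition 2.** *Suppose $d=0$ and $J$ has bounded Lipschitz endpoints. For every $\eta>0$, w.h.p. there are $Y_L\in K_L$, $Y_S\in K_S$, $X$ and $B$, all functions of $(E,\Xi)$, such that*
$$Y_L-Y_S=X+B,\qquad\|X\|_2\le\eta\sqrt p,\qquad\|B\|_\infty\le\eta.$$

Both propositions rest on a splitting lemma. Realize $E$ as the sign matrix of the best rank $r$ approximation of $G$. For a sequence $h=(H_p)$ of random $p\times p$ matrices, put
$$|h|=\limsup_p\ p^{-1}\big(\mathbb E\|H_p\|_F^2\big)^{1/2}.$$
Sequences with $|h|<\infty$, taken modulo the *null* sequences with $|h|=0$, form a Banach space. The projections $\Pi_L,\Pi_S$ act on it as 1-Lipschitz maps. We use lower case letters for its elements and capitals for the matrices representing them.

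**Lemma 1 (Splitting).** *This Banach space has a closed subspace $\mathcal H$ that is a Hilbert space, with an orthogonal decomposition $\mathcal H=\mathcal X\oplus\mathcal Z$, where $\Xi\in\mathcal X$ and $G\in\mathcal Z$. For every admissible pair:*

*(a) $\Pi_L$ and $\Pi_S$ map $\mathcal H$ into itself. For $h\in\mathcal H$, $\|H\|_F/p\to|h|$ in probability.*

*(b) For $x\in\mathcal X$, the number $|x-\Pi_Lx|$ depends only on $|x|$.*

*(c) Let $z,z'\in\mathcal Z$, and choose $(i,j)$ uniformly. Then $(Z_{ij},Z'_{ij},\xi_{ij})$ converges in law, and with second moments, to a centered Gaussian vector. Its first two coordinates have the Gram matrix of $z,z'$ as covariance and are independent of the third.*

Three more lemmas give the exact correction.

**Lemma 2 (Random coordinates).** *Fix $0<a<q_0\le1$. Let $P$ be an $n\times n$ orthogonal projection with $P_{xx}\le a$ and $|P_{xy}|\le n^{-1/5}$ for $x\neq y$. Let $\Gamma$ contain each coordinate independently with probability $q_0$. Then $PP_\Gamma P\succeq cP$ with probability $1-o(1)$, where $c=c(a,q_0)>0$.*

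Let $u_i,v_i$ be the columns of two independent Haar orthogonal matrices. Put $E_k=\sum_{i\le k}u_iv_i^\top$, and let $T_k$ be its tangent space.

**Lemma 3 (Releasing directions).** *Let $cp\le k\le k'-2$ and $\gamma=1-k/k'$. Condition on all $E_j$ with $j\ge k'$. There is a random linear map $\mathcal R$ with values in $T_k^\perp$ such that, for every fixed $A$,*
$$\mathbb E\mathcal RA=A,\qquad\|\mathcal RA\|_2\le C\gamma^{-2}\|A\|_2,$$
*and $\mathcal RA-A$ is $C\gamma^{-2}\|A\|_2/\sqrt p$-sub-Gaussian. Moreover, $\mathcal R$ is the identity on $T_{k'}^\perp$, and $\mathcal RE_{k'}=(E_{k'}-E_k)/\gamma$.*

For a set of entries $\Gamma$, define the cost of absorbing a matrix $A$ by
$$N_k(A)=\inf\big\{\|A_1\|_2/\sqrt p+\|A_2\|_\infty:\ A=A_1+A_2,\ A_1\in T_k^\perp,\ A_2=P_\Gamma A_2\big\}.$$
This is nondecreasing in $k$, and it is a norm when $P_\Gamma$ is injective on $T_k$.

**Lemma 4 (Absorbing noise).** *Let $r'/p\to\rho'$ and $r''/p\to\rho''$, with $0<\rho'<\rho''<1$. Independently of the $E_k$, let $\Gamma$ contain each entry independently with probability $q_0>\rho''(2-\rho'')$. There is a high probability event $\mathcal E$, determined by $(E_{r''},\Gamma)$, on which $P_\Gamma$ is injective on $T_{r''}$. For an independent Gaussian matrix $G$,*
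$$\mathbb E\big[\mathbf 1_{\mathcal E}N_{r'}(G)\big]\le C.$$

## Appendix B: Proof of Theorem 3

Generate the status of each entry from $\xi_{ij}$, using thresholds $0\le\theta_1<\theta_2\le\infty$. The entry is unobserved if $|\xi_{ij}|<\theta_1$, corrupted with the sign of $\xi_{ij}$ if $|\xi_{ij}|>\theta_2$, and clean otherwise. With suitable thresholds, the sets of Section 2 form an admissible pair. If $\Delta<0$, Proposition 1 and (O1) prove failure.

Now suppose $\Delta>0$.

**Step 1: A harder problem.** Fix a small $s>0$. Put $r'=r+\lfloor sp\rfloor$ and $r''=r+2\lfloor sp\rfloor$, and take $E=E_r$. Let $K_L'$ be the admissible set with sign matrix $E_{r'}$ and $b=1-s$.

Let $\chi_{ij}$ be independent Bernoulli($s$) variables. Declare an entry clean if $\chi_{ij}=1$. Otherwise use the rule above, now with thresholds satisfying
$$(1-s)\,\mathbb P(|g|<\theta_1)=1-q,\qquad(1-s)\,\mathbb P(|g|>\theta_2)=q\varepsilon.$$
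This gives exactly the distribution in A2.

Choose a closed interval $I\subset(\theta_1,\theta_2)$ that contains all but at most $s$ of the mass of $|g|$ in $(\theta_1,\theta_2)$. If $\theta_2=\infty$, take a half-line. Set
$$J(t)=\{0\}\ \text{ on }[0,\theta_1],\qquad J(t)=[-(1-s)\lambda,(1-s)\lambda]\ \text{ on }I,\qquad J(t)=\{\lambda\}\ \text{ for }t\ge\theta_2.$$
Interpolate the endpoints linearly and extend by symmetry. Let $K_S'$ be the resulting set, and put $\Gamma=\{(i,j):|\xi_{ij}|\in I\}$. All entries of $\Gamma$ are clean.

As $s\to0$, the new functions $f_i$ differ from the old ones by $o(1)(1+\tau)$, and the new $R_0$ converges to the old one. Since $f_i(\tau)+\tau R^2/2\ge\tau(R^2-R_0^2)/2$, the values $w_i(R)$ converge for each $R>R_0$. So $(K_L',K_S')$ has $\Delta>0$ when $s$ is small.

Dropping the constraints on $y$ in the original $f_L,f_S$ gives $w_L(R)\le(1-\rho)R$ and $w_S(R)\le\sqrt{q(1-\varepsilon)}\,R$. Thus $\Delta>0$ implies $q(1-\varepsilon)>\rho(2-\rho)$, and Lemma 4 applies when $s$ is small. Fix such an $s$.

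**Step 2: Cancelling the residual in expectation.** Let $t>0$ be small. Constants below do not depend on $t$. Apply Propositions 1 and 2 to $(K_L',K_S')$ with $\eta=t^2$, and write $Y_L=\sqrt pE_{r'}+W$. Take $\mathcal R$ and $\gamma$ from Lemma 3 with $(k,k')=(r,r')$. Define
$$\hat Y_L=Y_L-\mathcal R\big(tY_L+(1-t)X\big),\qquad
\hat Y_S=Y_S-s^{-1}\chi\odot\big(tY_S-(1-t)B\big).$$

Condition on $\Xi$ and on $E_j$ for $j\ge r'$. The two conditional means are $(1-t)(Y_L-X)$ and $(1-t)(Y_S+B)$, which are equal. By Lemma 3 and Hoeffding's lemma, $\hat Y_L-\hat Y_S$ is conditionally $Ct$-sub-Gaussian.

The norm $N_{r'}$ is fixed by this conditioning. By (T2), Lemma 4 and Markov's inequality, with probability at least $1-C\sqrt t-o(1)$ the event $\mathcal E$ holds and
$$\hat Y_L-\hat Y_S=A_1+A_2,$$
where $A_1\in T_{r'}^\perp$ has $\|A_1\|_2\le\sqrt{tp}$, and $A_2$ is supported on $\Gamma$ with $\|A_2\|_\infty\le\sqrt t$.

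**Step 3: The exact certificate.** Put $Y=\hat Y_L-A_1=\hat Y_S+A_2$. Then
$$Y-\sqrt pE_r=\sqrt p\,(1-t/\gamma)(E_{r'}-E_r)+\big[(1-t)W-A_1\big]-(1-t)\mathcal RX.$$
All three terms lie in $T_r^\perp$. The first two have orthogonal row spaces and orthogonal column spaces. For small $t$, the spectral norm of the sum is therefore at most
$$\sqrt p\,\big(\max\{1-t/\gamma,\ 1-s+\sqrt t\}+Ct^2\big)<\sqrt p.$$

An unobserved or corrupted entry has $\chi_{ij}=0$ and lies outside $\Gamma$, so $Y_{ij}=(Y_S)_{ij}$ has the required value. On the other entries outside $\Gamma$,
$$|Y_{ij}|\le\max\{\lambda,\ (1-t/s)\lambda+t^2/s\}=\lambda.$$
On $\Gamma$, we have $|Y_{ij}|\le(1-s)\lambda+t^2/s+\sqrt t<\lambda$. Thus (O2) applies. Since $t$ can be arbitrarily small, recovery holds w.h.p. ∎

### B.1 Proof of Proposition 1

Let $\mathcal K_i$ be the set of elements of $\mathcal H$ that have representatives in $K_i$. By Lemma 1(a), it is closed and convex, and $\Pi_i$ is its metric projection in $\mathcal H$. Put $d=\operatorname{dist}(\mathcal K_L,\mathcal K_S)$.

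Run alternating projections from $Y^0=\Pi_L0$, and apply (T5) both to the matrices and in $\mathcal H$. For fixed $n$, Lemma 1(a) gives
$$\operatorname{dist}(Y^n,K_S)/p\to|y^n-\Pi_Sy^n|\quad\text{in probability}.$$
Since $\operatorname{diam}K_L\le Cp$, letting $n\to\infty$ proves that $\operatorname{dist}(K_L,K_S)/p\to d$.

We claim that, for every unit $x\in\mathcal X$, every $\tau>0$ and every $R>R_0$,
$$f_L(\tau)=\max_{y\in\mathcal K_L}\big\{\langle x,y\rangle-\tfrac12\tau|y|^2\big\},\qquad
w_L(R)=\max_{y\in\mathcal K_L,\ |y|\le R}\langle x,y\rangle. \tag{4}$$
The first maximum equals $\frac1{2\tau}-\frac\tau2\operatorname{dist}(x/\tau,\mathcal K_L)^2$. By Lemma 1(b), it can be computed with $x=\Xi$. Now $\langle\Xi,E\rangle=o(p^{3/2})$, and $P_{T^\perp}\Xi$ is a Gaussian matrix of order $p-r$ in suitable bases. The quarter-circle law gives the value $f_L(\tau)$.

The second identity is Lagrange duality. The norm constraint is strictly feasible because $|\Pi_L0|\le R_0$, and the maximum is attained by weak compactness. By Lemma 1(c), (4) also holds for $f_S,w_S,\mathcal K_S$ and every unit $z\in\mathcal Z$.

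**Suppose $d=0$.** Since $\mathcal K_L$ is weakly compact, there is a point $y=x+z\in\mathcal K_L\cap\mathcal K_S$, and $|y|\ge R_0$. For $R>|y|$, (4) gives
$$|x|^2=\langle x,y\rangle\le w_L(R)|x|,\qquad|z|^2\le w_S(R)|z|.$$
Hence $\Delta\ge|y|^2-R^2$. Letting $R\downarrow|y|$ gives $\Delta\ge0$.

**Suppose $\Delta>0$.** Choose $R>R_0$ with $w_L^2+w_S^2>R^2$, where $w_i=w_i(R)$. Let $h=x+z$ be the element of least norm in the closure of $\mathcal K_L-\mathcal K_S$. Then $\langle y_L-y_S,h\rangle\ge d^2$ for all $y_L\in\mathcal K_L$ and $y_S\in\mathcal K_S$.

Choose $y_L$ attaining the second maximum in (4) in the direction of $-x$, and $y_S$ attaining it in the direction of $z$. If $x$ or $z$ is zero, use any unit direction in its subspace. The $\mathcal Z$ component of $y_L$ has norm at most $\sqrt{R^2-w_L^2}\le w_S$. Likewise, the $\mathcal X$ component of $y_S$ has norm at most $w_L$. Therefore
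$$\langle y_L,h\rangle\le-w_L|x|+w_S|z|\le\langle y_S,h\rangle,$$
and so $d=0$. ∎

### B.2 Proof of Proposition 2

Choose a fixed $n$ such that the residual $D=Y^n-\Pi_SY^n$ represents an element $h$ with $|h|\le\eta$. Put
$$\mathcal C=\{X+B:\|X\|_2\le6\eta\sqrt p,\ \|B\|_\infty\le2\eta\}.$$

**Step 1: $\operatorname{dist}(D,\mathcal C)=o(p)$ in probability.** Let $z$ be the $\mathcal Z$ component of $h$. Clip its entries to $[-|z|,|z|]$ and multiply by $1/\mathbb P(|g|\le1)<2$. The result $\bar z$ lies in $\mathcal H$ by Lemma 1(a), and its entries are bounded by $2\eta$.

By Lemma 1(c) and Gaussian integration by parts, $\langle\bar z,z'\rangle=\langle z,z'\rangle$ for every $z'\in\mathcal Z$. Thus $x=h-\bar z$ lies in $\mathcal X$, and $|x|\le3\eta$. Apply Lemma 1(b) with $r=0$ and $b=6\eta$. Since $\|\Xi\|_2=(2+o(1))\sqrt p$, the element $x$ has a representative of spectral norm at most $6\eta\sqrt p$.

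**Step 2: Lipschitz dependence.** Write $E=U\operatorname{diag}(I_r,0)V^\top$ with $U,V$ as in (T1). Call a matrix function of $(E,\Xi)$ *tame* if it is odd, commutes with row and column permutations, and is $C$-Lipschitz in the metric of (T1). A tame matrix has mean zero. By (T1) and (T2), its spectral norm is at most $C\sqrt p$ w.h.p.

The map $\Pi_S$ preserves tameness. So does projection on any fixed closed convex set that is symmetric and invariant under row and column permutations. Also,
$$\Pi_LA=U\,\Pi_L^0(U^\top AV)\,V^\top,$$
where $\Pi^0_L$ is a fixed projection whose values have spectral norm at most $C\sqrt p$. Hence $\Pi_L$ preserves tameness for inputs that always satisfy $\|A\|_2\le C\sqrt p$.

Before each of the finitely many applications of $\Pi_L$, project on a spectral ball of radius $C\sqrt p$, with $C$ large enough for that step. This changes nothing w.h.p., so we may assume that $D$ is tame.

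Then $F=D-\Pi_{\mathcal C}D$ is tame. Since $\|F\|_F\le Cp$, Step 1 gives $\mathbb E\|F\|_F^2=o(p^2)$. By permutation symmetry and (T1), there is $\eta_p\to0$ such that w.h.p. all rows and columns of $F$ have norm at most $\eta_p\sqrt p$. Project $F$ on the convex set defined by these bounds. It remains tame and is unchanged w.h.p.

**Step 3: Large entries have small spectral norm.** Let $X'$ be the entrywise soft thresholding of $F$ at level $\eta$. It is tame, and $\|F-X'\|_\infty\le\eta$.

Fix $\delta\in(0,1)$. Call $u$ *light* if $\|u\|_2\le1$ and $\|u\|_\infty\le(\delta p)^{-1/2}$. For light $u$, $\|v\|_2\le1$, and any $F$ in the convex set above,
$$\sum_{i,j}u_i^2v_j^2\,\mathbf 1\{|F_{ij}|\ge\eta\}\le\frac{\eta_p^2}{\delta\eta^2}.$$
The left side bounds the squared gradient of $u^\top X'v$ with respect to $F$. So $u^\top X'v$ is $o(1)$-sub-Gaussian.

The light vectors form a symmetric convex body, which has a $1/4$-net of size $9^p$ in its own norm. A union bound shows that w.h.p. $u^\top X'v=o(\sqrt p)$ uniformly over these pairs. The same holds when $v$ is light and $\|u\|_2\le1$.

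For pairs of $\delta p$-sparse vectors in the unit ball, a net of size $(C/\delta)^{2\delta p}$ gives the bound $C\sqrt{\delta\log(e/\delta)\,p}$. Every unit vector is the sum of such a sparse vector and a light vector. Since $\delta$ is arbitrary, $\|X'\|_2\le\eta\sqrt p$ w.h.p.

The decomposition $D=\Pi_{\mathcal C}D+X'+(F-X')$ proves the claim with $7\eta$ in place of $\eta$. ∎

### B.3 Proof of Lemma 1

**Diagrams.** Put $\omega_{ij}=(G_{ij},\xi_{ij})$. A *diagram* $\alpha$ is a finite simple bipartite graph on row vertices and column vertices, with distinct left and right terminals. Every vertex must lie on a simple path between the terminals. Each edge $e$ carries a nonconstant member $h_e$ of the orthonormal Hermite basis in two variables.

If $\alpha$ has $v$ inner (non-terminal) vertices, define
$$[\alpha]_{ij}=p^{-v/2}\sum_\phi\prod_eh_e(\omega_{\phi(e)}).$$
Here $\phi$ maps row vertices injectively to row indices, column vertices injectively to column indices, and the terminals to $i,j$. If the terminals have the same type, the diagonal of $[\alpha]$ is zero.

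Let $\langle\alpha,\beta\rangle$ be the number of isomorphisms from $\alpha$ to $\beta$ that preserve types, terminals and labels. Orthonormality gives
$$p^{-2}\,\mathbb E\langle[\alpha],[\beta]\rangle\to\langle\alpha,\beta\rangle.$$

A *block* is a diagram in which no inner vertex separates the terminals. Cutting at the separating vertices writes each diagram uniquely as a series chain $\beta_1\circ\dots\circ\beta_m$ of blocks.

A *strand* is a diagram with no edge between its terminals whose inner vertices induce a connected graph. Each diagram is a parallel composition of strands and at most one terminal edge. **A diagram that is not a block is a strand**, because every inner vertex is joined to the separating vertex through inner vertices.

Let $\mathcal H$ be the closed span of the diagram matrices that have a row terminal on the left, have a column terminal on the right, and are odd under $\omega\mapsto-\omega$. Among these diagrams, let $\mathcal Z$ be the closed span of the non-blocks and the single edge $G$. Let $\mathcal X$ be the closed span of the remaining blocks. These subspaces are orthogonal.

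**Product rules.** Write $\simeq$ when the difference has expected squared Frobenius norm $O(p)$. For a strand $\alpha$ and a parallel composition $\beta$ of strands $\beta_1,\dots,\beta_m$,
$$[\alpha]\odot[\beta]\simeq[\alpha\parallel\beta]+\sum_k\langle\alpha,\beta_k\rangle\,[\beta\setminus\beta_k]. \tag{5}$$
For a block $\alpha$ and a compatible chain $\beta=\beta_1\circ\dots\circ\beta_m$,
$$p^{-1/2}[\alpha][\beta]\simeq[\alpha\circ\beta]+\langle\alpha^\top,\beta_1\rangle\,[\beta_2\circ\dots\circ\beta_m]. \tag{6}$$
Here $\alpha^\top$ has its terminals exchanged. The empty parallel composition stands for the all-ones matrix, and the empty chain for $\sqrt p\,I$.

To prove the rules, expand each product according to which further vertices of $\alpha$ and $\beta$ receive the same index. Call these vertices *shared*. On each doubled edge, expand $h_eh_{e'}$ in the Hermite basis. The constant term deletes the edge. It has coefficient one if the labels agree, and zero otherwise.

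Call an inner vertex of the resulting graph *erased* if it has become isolated. Every edge at an erased vertex was doubled, so all its neighbors belong to both diagrams. Let $n_0$ be the number of shared vertices that are not erased. Terminals of the result never count as erased. In (6), set $e_0=1$ if the middle vertex is erased. In all other cases set $e_0=0$.

For any labeled graph with $v$ inner vertices, none isolated, the unnormalized sum has $L^2$ norm $O(p^{v/2})$ by orthogonality. Thus each identification costs a factor $p^{-1/2}$, and each erasure gains a factor $p^{1/2}$. Identifying the two outer terminals also costs $p^{-1/2}$, because it restricts the term to the diagonal. The Frobenius norm of a term is therefore
$$O\big(p\cdot p^{(e_0-n_0)/2}\big)\quad\text{in }L^2.$$
Only terms with $n_0\le e_0$ matter. For these, the sums over erased vertices give coefficient $1+O(1/p)$.

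In (5), all shared vertices must then be erased. By connectivity, either there are none, or the interior of $\alpha$ is matched isomorphically to the interior of one strand of $\beta$. This proves (5).

In (6), suppose first that $e_0=n_0=0$. Every other vertex of $\alpha$ can reach its left terminal without passing through the middle vertex. Erasure would spread along such a path to the terminal, which is impossible. So there are no shared vertices, and the term is $[\alpha\circ\beta]$.

Suppose next that $e_0=1$. Every path in $\alpha$ from the middle vertex to the left terminal contains a shared vertex that is not erased. Hence $n_0=1$. Since $\alpha$ is a block, this vertex is its left terminal. All other vertices of $\alpha$ are then erased, and $\alpha^\top$ is matched isomorphically to the first block of $\beta$. Each such isomorphism occurs once. This proves (6).

**A moment bound.** For fixed $k$,
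$$\mathbb E\operatorname{tr}\big([\alpha][\alpha]^\top\big)^k=O(p^{k+1}). \tag{7}$$
Expand the trace into $2k$ consecutive copies of $\alpha$. In a term with nonzero mean, every edge of one copy also occurs in another copy. Count each index twice, once in its first copy and once in its last. The two end copies contribute $v+2$ each.

In an intermediate copy, every edge occurs earlier or later, so every vertex contributes at most one. One terminal occurs earlier and the other later. On a path between them, some vertex therefore occurs both earlier and later, and contributes zero. So this copy contributes at most $v+1$.

There are thus at most $k(v+1)+1$ distinct indices. The normalization is $p^{-kv}$, which proves (7).

**Entrywise functions.** By permutation symmetry and (T4), each entry of the error in (5) tends to zero in every $L^k$. We may therefore iterate (5), which is Wick's recursion for Gaussian variables.

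Taking expectations shows that the $(i,j)$ entries of finitely many strands converge in moments to centered Gaussians with covariances $\langle\alpha,\beta\rangle$. These entries do not involve $\omega_{ij}$, so they are independent of it. This proves (c) for finite combinations, and then in general by approximation.

Iterating (5) also shows that, modulo null sequences, two classes coincide: entrywise polynomials in $\omega$ and the strands, and linear combinations of diagrams and the all-ones matrix.

For such a polynomial $H$, the entry $(\Pi_SH)_{ij}$ is an almost everywhere continuous function, of polynomial growth, of finitely many asymptotically Gaussian variables. Approximate this function by polynomials in Gaussian $L^2$. Convergence of moments transfers the approximation to the matrices.

If $H$ is odd in $\omega$, then so is $\Pi_SH$, and we can take the odd part of the approximation. This removes the all-ones matrix. Since $\Pi_S$ is Lipschitz, it follows that $\Pi_S\mathcal H\subset\mathcal H$.

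**Spectral functions.** A *word* is a product $p^{-(m-1)/2}A_1\cdots A_m$ whose letters $A_i$ are finite combinations of blocks with compatible types. By (7), $\|A_i\|_2=O(p^{1/2+\delta})$ in every $L^k$, for every $\delta>0$. Together with (T4), this lets us iterate (6) with null errors. Hence words and chains have the same linear span, modulo null sequences.

Now take a word that starts and ends in the same type. Nonempty chains have zero diagonal, so $p^{-3/2}$ times its trace converges in $L^2$ to the coefficient of the empty chain. By (6), this limit depends only on the inner products of the letters. For letters from a fixed finite set, it is at most $C^m$ in absolute value.

Two facts follow. First, the norm convergence in (a) holds for combinations of words, and then on $\mathcal H$ by approximation. Second, for a combination $H$ of words, the expected singular value distribution of $H/\sqrt p$ converges in moments to a compactly supported law.

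For such an $H$,
$$\Pi_LH=\sqrt pE+\operatorname{clip}_{b\sqrt p}\big((I-EE^\top)H(I-E^\top E)\big),$$
where clipping acts on singular values and is 1-Lipschitz. By the quarter-circle law, an odd polynomial in the singular values of $G/\sqrt p$ approximates $E$ arbitrarily well in the norm $(p^{-1}\mathbb E\operatorname{tr}|\cdot|^{10})^{1/10}$. By Hölder's inequality, replacing $E$ with this polynomial changes the display arbitrarily little in $|\cdot|$.

Next approximate the clipping function by an odd polynomial, uniformly on the limiting support. This approximates $\Pi_LH$ by a combination of words. Since $E$ is odd in $\omega$, taking odd parts and limits gives $\Pi_L\mathcal H\subset\mathcal H$. This completes (a).

Finally, let $x\in\mathcal X$ be a finite combination. Then $X$ is a single letter orthogonal to $G$, so the limiting traces of all words in $X,G$ and their transposes depend only on $|x|$. The two polynomial approximations above, and the resulting value of $|x-\Pi_Lx|$, are determined by these traces. This proves (b), first for finite combinations and then by continuity. ∎

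### B.4 Proof of Lemma 2

Write $P=VV^\top$ with $V^\top V=I$. Give the coordinates independent exponential lifetimes of rate one. Then $\Gamma$ is distributed as the set of coordinates alive at time $t_*=\log(1/q_0)$.

Each coordinate $x$ starts with weight $w_x=1$ and receives weight $-\sigma$ when it dies. The constant $\sigma\in(0,1]$ is chosen below. Define
$$A=V^\top\operatorname{diag}(w)V,\qquad F=VA^{-1}V^\top,$$
and, for living $x$,
$$\ell_x=(w_x+\sigma)F_{xx},\qquad c_x=\frac{w_x+\sigma}{1-\ell_x},\qquad D_x=(F^2)_{xx}.$$
Between deaths, let the living weights grow according to $\dot w_x=c_x$.

If $\ell_b<1$, the death of $b$ preserves $A\succ0$. By the Sherman–Morrison formula, it changes $F$ by $J_b=c_bFe_be_b^\top F$. Between deaths, $\dot F=-\sum_bJ_b$, with the sum over living $b$. Thus
$$dF=\sum_bJ_b\,dM_b,$$
where $M_b$ is the compensated death indicator of $b$. From now on, indices range over living coordinates.

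**Stopping rule.** Fix $\ell_*\in(a/q_0,1)$. As long as all $\ell_x\le\ell_*$ and $t\le t_*$, Gronwall's inequality gives $1\le w_x\le c_x\le C_0$, with $C_0$ independent of $\sigma$. Put $\beta(t)=2e^{2C_0^2t}$. Choose $\sigma\le1/\beta(t_*)$ with $(1+\sigma)a/q_0<\ell_*$.

Stop the process as soon as one of the following holds:
$$|F_{xy}|\ge n^{-1/10}\ (x\ne y),\qquad\|F\|_2\ge n^{1/20},\qquad\ell_x\ge\ell_*,\qquad D_x\ge\beta(t).$$
Before stopping, the identity $F\operatorname{diag}(w)F=F$ gives
$$\sum_bF_{xb}^2\le F_{xx}+\sigma D_x\le2. \tag{8}$$
We show that each condition is unlikely to stop the process by time $t_*$. Put $k=40$.

**Off-diagonal entries.** Let $\Phi=\sum_{x\ne y}F_{xy}^k$. The death of $x$ or $y$ removes the corresponding term, and the growth of $w_x$ or $w_y$ decreases it. For other $b$, the first-order change is compensated. The drift of $\Phi$ is therefore at most
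$$C\sum_{x,y,b\text{ distinct}}\big(F_{xy}^{k-2}F_{xb}^2F_{by}^2+F_{xb}^kF_{by}^k\big)
\le C\sum_{x,y,b\text{ distinct}}F_{xb}^2\big(F_{xy}^k+F_{by}^k\big)\le C\Phi,$$
by Young's inequality and (8). The stopped expectation of $\Phi$ is at most $C\Phi(0)\le Cn^{-6}$. The first condition requires $\Phi\ge n^{-4}$, so it has probability $O(n^{-2})$.

**Spectral norm.** The drift of $\operatorname{tr}F^k$ is the sum over $b$ of those terms in $\operatorname{tr}(F+J_b)^k$ that have $m\ge2$ factors $J_b$. Each has the form
$$c_b^m\prod_{i=1}^m(F^{2+k_i})_{bb},\qquad\sum_ik_i=k-m.$$
Since $F\succeq0$, Hölder's inequality bounds this by $c_b^mD_b^{m-1}(F^{2+k-m})_{bb}$. The drift is thus at most $C(n+\operatorname{tr}F^k)$, and the stopped expectation of $\operatorname{tr}F^k$ is $O(n)$. The second condition requires $\operatorname{tr}F^k\ge n^2$, so it has probability $O(1/n)$.

**Diagonal quantities.** While $x$ is alive, direct differentiation gives
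$$d\ell_x=\ell_x\,dt+(w_x+\sigma)\sum_{b\ne x}c_bF_{xb}^2\,dM_b,$$
$$dD_x=\Big(\sum_{b\ne x}c_b^2F_{xb}^2D_b-2c_xF_{xx}D_x\Big)dt+\sum_{b\ne x}\Big(2c_bF_{xb}(F^2)_{xb}+c_b^2F_{xb}^2D_b\Big)dM_b.$$

Before stopping, $|(F^2)_{xb}|\le\sqrt{D_xD_b}\le C$ and $(F^4)_{xx}\le Cn^{1/10}$. Both martingales therefore have jumps $O(n^{-1/10})$. Their predictable quadratic variations grow at rate at most
$$Cn^{-1/5}\big(1+(F^4)_{xx}\big)=O(n^{-1/10}).$$

Freedman's inequality bounds the probability that a martingale with jumps at most $u$ and predictable variation at most $v$ ever reaches absolute value $z$ by $2e^{-z^2/(2v+2uz)}$. We apply it to the martingale parts of $e^{-t}\ell_x$ and $D_x$, and take a union bound over $x$. With probability $1-o(1)$, up to and including the stopping time,
$$\ell_x\le(1+\sigma)ae^t+o(1)<\ell_*,$$
$$D_x\le1+2C_0^2\int_0^t\beta(u)\,du+o(1)=\beta(t)-1+o(1).$$
The second line uses (8). So the last two conditions do not stop the process.

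With probability $1-o(1)$, the process reaches $t_*$ with $A\succ0$. At that time,
$$C_0V^\top P_\Gamma V-\sigma(I-V^\top P_\Gamma V)\succeq A\succ0.$$
The lemma follows with $c=\sigma/(C_0+\sigma)$. ∎

### B.5 Proof of Lemma 3

Choose bases in which $E_{k'}=\operatorname{diag}(I_{k'},0)$. Conditionally, $E_k=\operatorname{diag}(I-Q,0)$, where $Q$ is a uniform projection of rank $m=k'-k$. Thus
$$P_{T_k^\perp}A=\operatorname{diag}(Q,I)\,A\,\operatorname{diag}(Q,I).$$

The averaged map $\Psi=\mathbb EP_{T_k^\perp}$ fixes the lower right block and multiplies the two off-diagonal blocks by $\gamma$. On the upper left block, it is self-adjoint and commutes with orthogonal conjugation. It therefore acts as a scalar on each of three subspaces: the multiples of $I$, the antisymmetric matrices, and the traceless symmetric matrices. Taking traces shows that these scalars are
$$\gamma,\qquad\frac{m(m-1)}{k'(k'-1)},\qquad\frac{m(m+1)-2\gamma}{k'(k'+1)-2}.$$

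All are at least $\gamma^2/2$. The projections on these six components are bounded in spectral norm by an absolute constant, so $\|\Psi^{-1}A\|_2\le C\gamma^{-2}\|A\|_2$.

Define $\mathcal R=P_{T_k^\perp}\Psi^{-1}$. The mean, the norm bound and the two special values follow directly. Write $Q=OQ_0O^\top$ with $O$ Haar in $SO(k')$. As a function of $O$, the matrix $\mathcal RA$ is $C\|\Psi^{-1}A\|_2$-Lipschitz in Frobenius norm. Now (T1), in dimension $k'\ge cp$, gives the sub-Gaussian bound. ∎

### B.6 Proof of Lemma 4

By (T1), w.h.p. the entries of $E_{r''}E_{r''}^\top$ and $E_{r''}^\top E_{r''}$ are within $C\sqrt{\log p/p}$ of those of $(r''/p)I$. Viewed as a $p^2\times p^2$ matrix, $P=P_{T_{r''}}$ then has diagonal entries $\rho''(2-\rho'')+o(1)$ and off-diagonal entries $O(\sqrt{\log p/p})$. By Lemma 2, the event $\mathcal E=\{PP_\Gamma P\succeq cP\}$ has high probability.

On $\mathcal E$, define $\mathcal L=P_\Gamma(PP_\Gamma P)^{-1}P$, with the inverse taken on $T_{r''}$. This map has bounded operator norm on Frobenius space. For every $A$, the matrix $\mathcal LA$ is supported on $\Gamma$, and $A-\mathcal LA\in T_{r''}^\perp$. For $k\le r''$, two applications of (T2) give
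$$\mathbb E_GN_k(G)\le C+C\,\mathbb E_GN_k(P_\Gamma G). \tag{9}$$
In particular, $\mathbb E_GN_k(G)\le C\sqrt{\log p}$. We remove this logarithm by a recursion.

Let $j_*=\lceil\log_2\log p\rceil$. For $0\le j\le j_*$, put
$$k_j=r''-\lceil2^{-j}(r''-r')\rceil,\qquad m_j=\mathbb E\big[\mathbf 1_{\mathcal E}N_{k_j}(G)\big].$$
For large $p$ and $j<j_*$, Lemma 3 applies to $(k_j,k_{j+1})$ with $\gamma\ge c2^{-j}$.

Let $A$ be the entrywise soft thresholding of $P_\Gamma G$ at a level $u\ge1$. The matrix $P_\Gamma G-A$ costs at most $u$, and (T3) gives $\mathbb E_G\|A\|_2\le Ce^{-u^2/8}\sqrt p$. Also,
$$N_{k_j}(A)\le\|\mathcal RA\|_2/\sqrt p+N_{k_{j+1}}(A-\mathcal RA).$$
Both $A$ and the norm $N_{k_{j+1}}$ can be held fixed when we average over $\mathcal R$. Lemma 3, (T2) and (9) therefore give
$$m_j\le Cu+C\,4^je^{-u^2/8}(1+m_{j+1}).$$

Taking $u=C'\sqrt{j+1}$ with $C'$ large yields $m_j\le C\sqrt{j+1}+\frac12m_{j+1}$. Hence
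$$m_0\le C\sum_{j\ge0}2^{-j}\sqrt{j+1}+C\,2^{-j_*}\sqrt{\log p}\le C.\qquad∎$$

## Appendix C: Proofs of Theorems 1 and 2

Put $d_i=\sup_{\tau>0}2\tau f_i(\tau)$. Completing the square in the definitions of $f_L$ and $f_S$ gives
$$d_L=1-\psi_L(\rho),\qquad d_S=q(1-\psi_S(\varepsilon)).$$
The first supremum is attained at $\tau_L$. When $\varepsilon>0$, the second is attained at $\tau_S/\lambda$.

For $y\ne0$, we have
$$\sup_{\tau>0}\big(2\tau\langle x,y\rangle-\tau^2|y|^2\big)=\langle x,y\rangle_+^2/|y|^2.$$
Together with (4), this gives
$$w_i(R)^2\le d_iR^2. \tag{10}$$

Suppose the supremum defining $d_i$ is attained at $\tau$, and let $y$ attain the first maximum in (4) there. Optimality in $\tau$ gives $|y|=\sqrt{d_i}/\tau$ and $\langle x,y\rangle=\sqrt{d_i}\,|y|$. The norms of these maximizers are therefore
$$R_L=\sqrt{d_L}/\tau_L,\qquad R_S=\lambda\sqrt{d_S}/\tau_S.$$

**Proof of Theorem 2.** At $\lambda=\lambda^*$ we have $R_L=R_S\ge R_0$. Use the two maximizers in (4) and let $R\downarrow R_L$. This gives $\Delta\ge(d_L+d_S-1)R_L^2$, so part 1 follows from Theorem 3.

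If $d_L+d_S<1$, then (10) gives $\Delta\le(d_L+d_S-1)\rho<0$ for every $\lambda$. By Proposition 1, $\operatorname{dist}(K_L,K_S)/p$ has a positive limit for each fixed $\lambda>0$. At $\lambda=0$ the limit is $\sqrt\rho$. This random function of $\lambda$ is 1-Lipschitz, so w.h.p. it is positive throughout $[0,2/\sqrt{q\varepsilon}]$.

For larger $\lambda$, w.h.p. every element of $K_S$ has Frobenius norm greater than $p$, and no element of $K_L$ does. Part 2 follows from (O1). ∎

**Proof of Theorem 1.** Let $\varepsilon=0$. For fixed $R$, take $y$ in $f_S$ to be $Rg/\sqrt q$ clipped to $[-\lambda,\lambda]$. Together with (10), this shows that $w_S(R)\to\sqrt q\,R$ as $\lambda\to\infty$.

If $q>\psi_L(\rho)$, then $\Delta>0$ follows by taking $R$ slightly above $R_L$ and a large fixed $\lambda$. By Theorem 3, w.h.p. $L^*$ uniquely minimizes (2). On the feasible set of (1), the two objectives are proportional. So $L^*$ also uniquely minimizes (1).

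If $q<\psi_L(\rho)$, use the admissible pair with $J=\mathbb R$ on observed entries and $J=\{0\}$ elsewhere. It has $w_S(R)=\sqrt q\,R$, so (10) for $w_L$ gives $\Delta\le(q-\psi_L(\rho))\rho<0$. Proposition 1 and (O1) show that w.h.p. $L^*$ is not a solution. ∎

## References

- A. Agarwal, S. Negahban and M. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Ann. Statist.*, 2012.
- K. Ahn, D. Medarametla and A. Potechin. Graph matrices: Norm bounds and applications. arXiv:1604.03423, 2016.
- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference*, 2014.
- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
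- E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 2011.
- E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.
- Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory*, 2013.
- D. Donoho, M. Gavish and A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS*, 2013.
- R. Dudeja, S. Sen and Y. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inf. Theory*, 2024.
- J. Friedman, J. Kahn and E. Szemerédi. On the second eigenvalue of random regular graphs. *STOC*, 1989.
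- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
- D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 2011.
- C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. *ICALP*, 2025.
- R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 2005.
- J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.
- C. Male. Traffic distributions and independence. *Mem. Amer. Math. Soc.*, 2020.
- M. McCoy and J. Tropp. Sharp recovery bounds for convex demixing, with applications. *Found. Comput. Math.*, 2014.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference*, 2018.
- A. Potechin and J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064, 2026.
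- H. Sedghi, A. Anandkumar and E. Jonckheere. Multi-step stochastic ADMM in high dimensions: Applications to sparse optimization and noisy matrix decomposition. arXiv:1402.5131, 2014.
- R. Speicher and A. Wendel. Entrywise application of non-linear functions on orthogonally invariant matrices. Preprint, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 2019.
- H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
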